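# Lipschitz stability in elliptic boundary control without smoothness of the domain: a sharp constant and a classification of peaks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Box constrained elliptic control problems with a strictly monotone boundary condition of Robin type are studied. On smooth domains, coercivity is known to characterize Lipschitz stability in $L^\infty$ under linear perturbations of the cost. We determine in two respects how far this result can be freed from the domain. For the boundary tracking problem with control cost $\gamma$, the least Lipschitz constant valid on all smooth domains is found exactly. It is finite if and only if $\gamma>\gamma_*=0.0593\ldots$. For nonlinear problems on domains with outward peaks of width $\rho(t)$, where $t\rho'/\rho$ has a finite limit and $\rho/t^2$ has a limit in $[0,\infty]$, the characterization holds if and only if every peak satisfies $\int_0 t\,dt/\rho<\infty$ or $\rho=o(t^2)$. Among power peaks, only the quadratic one is excluded.

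**Keywords:** parametric optimal control, Robin boundary control, Lipschitz stability, best constant, outward peak, parametric resonance.

## 1. Introduction

Malanowski and Tröltzsch (2000) considered a nonlinear elliptic boundary control problem with box constraints on a $C^{1,1}$ domain. They proved that a coercivity condition implies local Lipschitz stability of the solutions in $L^\infty$, and that the converse holds if the parameter can tilt the cost arbitrarily. Coercivity is a statement about $L^2$, so both implications have to pass between two norms. This is done by compactness and $L^p$ smoothing of the linearized control-to-state map (see also Unger, 1997), and it is here that the domain enters.

Later work has added state constraints (Griesse, 2006), characterized full stability (Qui and Wachsmuth, 2019) and dispensed with the control cost (Casas, Domínguez Corella and Jork, 2023). As far as we know, the published stability theory concerns a fixed domain which is at least Lipschitz. A Robin problem, however, is well posed without any such assumption (Daners, 2000). This suggests two questions.

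*Can the Lipschitz constant be chosen independently of the domain?* We answer this for the problem of minimizing $\int_\Gamma(\frac12y^2+\frac\gamma2u^2+hu)\,dS$ subject to $-\Delta y+y=0$, $\partial_\nu y=\beta(u-y)$ and box constraints. Theorem 6.2 gives the supremum, over all smooth domains, of the $L^\infty$ Lipschitz constant of $h\mapsto u_h$. It depends neither on $\beta$ nor on the dimension $n\ge2$, and it is finite exactly when

$$\Lambda(\gamma):=\sqrt{1+1/\gamma}\;\exp\Big(-1-\sqrt\gamma\,\big(\tfrac\pi2+\arctan\sqrt\gamma\big)\Big)<1. \tag{1}$$

The function $\Lambda$ is strictly decreasing and equals $1$ at $\gamma_*=0.0593\ldots$. For comparison, the contraction principle gives a bound independent of the domain only for $\gamma>1$.

*On which non-Lipschitz domains does the characterization survive?* Theorem 6.4 answers this for strictly monotone boundary conditions and the peaks described in the abstract. The answer is not monotone in the sharpness of the peak. For width $t^\lambda$, $\lambda>1$, the characterization holds if $\lambda<2$, fails if $\lambda=2$, and holds again if $\lambda>2$. In the region between two internally tangent circles, the solution of the strongly convex problem above can even be discontinuous in a scalar parameter, when $\gamma<\gamma_*$ and $\beta$ is small.

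The failure is caused by the constraints. Near the tip of a suitable peak the optimality system behaves like a damped oscillator, and the active set switches part of the restoring force on and off. A well chosen active set produces parametric resonance. A maximum principle shows that no domain can do worse than this oscillator.

The special role of quadratic peaks in the $L^2$ theory is known. Nazarov and Taskinen (2008) showed that the Steklov spectrum is discrete for $\lambda<2$ and has a continuous part for $\lambda\ge2$. For the reduction to an ordinary differential equation, see also Nazarov, Popoff and Taskinen (2018). Thus compactness is not available for $\lambda>2$. We replace it by the exponential weights of Combes and Thomas (1973). The outcome is analogous to the fact that $L^p$ spectra are independent of $p$ under subexponential volume growth (Sturm, 1993), but not on hyperbolic cusps (Davies, Simon and Taylor, 1988). The maximum principle combines the invariant convex sets of Weinberger (1975) with the worst-case trajectories of planar absolute stability theory (see Margaliot and Langholz, 2003).

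Section 2 states the problem and the assumptions, and Section 3 describes solutions near a tip. Section 4 contains the positive results for nonlinear problems. Section 5 gives the upper bound for the tracking problem. The lower bounds and the principal theorems follow in Section 6.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with boundary $\Gamma$, let $q<r$, and let $h$ range over a Banach space $H$. We consider

$$(O_h)\qquad \text{minimize }\ \int_\Omega\varphi(x,y,h)\,dx+\int_\Gamma\psi(x,y,u,h)\,dS$$

subject to

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y,u,h)\ \text{ on }\Gamma,\qquad u\in\mathcal U^{ad}:=\{u\in L^\infty(\Gamma)\mid q\le u\le r\}.$$

The following assumptions are in force throughout.

- **(A1)** $\Gamma$ has finite surface measure, and $\Omega$ is Lipschitz near every point of $\Gamma$ except finitely many, called *tips*.
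- **(A2)** The functions $\varphi,\psi,b$ are measurable in $x$ and of class $C^2$ in $(y,u)$. On bounded sets of $(y,u,h)$, they and their derivatives in $(y,u)$ up to order two are bounded and Lipschitz in $(y,u,h)$, uniformly for almost all $x$.
- **(A3)** $b_y\le-\beta$ for some $\beta>0$.

Condition (A3) strengthens the monotonicity assumed by Malanowski and Tröltzsch. It keeps the states bounded on every domain satisfying (A1).

Let $\mu=dx+dS$ on $\bar\Omega$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Gamma)$. Functions given on a subset of $\Gamma$ are extended by zero. Equations are understood weakly, with solutions and test functions in the Hilbert space

$$V=\{z\in W^{1,2}(\Omega)\mid z|_\Gamma\in L^2(\Gamma)\}\subset L^2(\mu).$$

For $a\in L^\infty(\Gamma)$ with $a\ge\beta$, put

$$\mathcal E_a(z,\zeta)=\int_\Omega(\nabla z\cdot\nabla\zeta+z\zeta)\,dx+\int_\Gamma az\zeta\,dS .$$

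Define $z=\mathcal G_af$ by $\mathcal E_a(z,\zeta)=\int f\zeta\,d\mu$ for all $\zeta\in V$. The operator $\mathcal G_a$ is bounded and self-adjoint in $L^2(\mu)$. Testing with $(\pm z-k)^+$ gives

$$\|\mathcal G_af\|_\infty\le\max\{\|f\|_{L^\infty(\Omega)},\ \beta^{-1}\|f\|_{L^\infty(\Gamma)}\}. \tag{2}$$

These bounds suffice for the usual elimination of the state. Let $k=\beta^{-1}\|b(\cdot,0,u,h)\|_\infty$ and continue $b$ affinely, with slope $-\beta$, for $|y|>k$. The resulting strongly monotone equation has a solution, and the same test functions give $|y|\le k$. This is the only bounded state. The implicit function theorem in $L^\infty(\mu)$ applies to $y=\mathcal G_\beta[1_\Gamma(b+\beta y)]$, because the linearization has the inverse $I+\mathcal G_{-b_y}1_\Gamma(b_y+\beta)$.

Hence the reduced cost $\mathcal F(u,h)$ is of class $C^2$ in $u$. Put $\mathcal G=\mathcal G_{-b_y}$, $p=\mathcal G(1_\Omega\varphi_y+1_\Gamma\psi_y)$ and $\mathcal H=\psi+pb$. The derivatives with respect to $u$ are $\mathcal F'=\mathcal H_u$ and

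$$\mathcal F''v=\mathcal H_{uu}v+\mathcal Kv,\qquad \mathcal Kv=\mathcal H_{uy}z+b_u\,\mathcal G(d\,z+\mathcal H_{uy}v),\qquad z=\mathcal G(b_uv), \tag{3}$$

where $d=\varphi_{yy}$ in $\Omega$ and $d=\mathcal H_{yy}$ on $\Gamma$. By (A2), (2) and the identity $\mathcal G_a-\mathcal G_{a'}=\mathcal G_a(a'-a)\mathcal G_{a'}$, the map $\mathcal F'$ is locally Lipschitz in $(u,h)$ with values in $L^\infty(\Gamma)$. So is $\mathcal F''$, in the operator norms of both $L^2(\Gamma)$ and $L^\infty(\Gamma)$.

A control $u\in\mathcal U^{ad}$ is *stationary* if $(\mathcal F'(u,h),\tilde u-u)\ge0$ for all $\tilde u\in\mathcal U^{ad}$. Let $u_0$ be stationary for $h_0$, and put

$$\mathcal A=\mathcal F''(u_0,h_0),\qquad \Gamma^\alpha=\{x\in\Gamma\mid|\mathcal F'(u_0,h_0)(x)|\le\alpha\}.$$

We use the three conditions of Malanowski and Tröltzsch in the following form.

- **(AC)** There are $\alpha,\gamma>0$ such that $(v,\mathcal Av)\ge\gamma\|v\|_2^2$ for all $v\in L^2(\Gamma^\alpha)$.
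- **(LC)** For $h$ near $h_0$, a fixed $L^\infty$ neighborhood of $u_0$ contains exactly one stationary control $u_h$. It is a local minimizer in $L^\infty(\Gamma)$, and $h\mapsto u_h$ is Lipschitz from $H$ to $L^\infty(\Gamma)$.
- **(SD)** $H=L^\infty(\Gamma)$ and $\mathcal F(u,h)=\mathcal F^0(u)+(h,u)$.

Under (LC) the states are Lipschitz in the maximum norm as well, by (2). The only regularity result we need is the local estimate of De Giorgi and Moser.

**LEMMA 2.1** *Let $D$ be a bounded domain which is Lipschitz near each point of a relatively open set $\Sigma\subset\partial D$, and let $K\subset D\cup\Sigma$ be compact. Let $z\in W^{1,2}(D)$ solve $-\operatorname{div}(A\nabla z)=f$ with conormal derivative $g$ on $\Sigma$, where $A$ is measurable, bounded and uniformly elliptic, and $f,g\in L^{n+1}$. Then $z$ is continuous on $D\cup\Sigma$ and*

$$\sup_K|z|\le C\big(\|z\|_{L^2(D)}+\|f\|_{L^{n+1}(D)}+\|g\|_{L^{n+1}(\Sigma)}\big),$$

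*where $C$ depends only on $D,\Sigma,K$ and the ellipticity bounds.*

After flattening and even reflection, the boundary datum becomes $\partial_n(g\operatorname{sign}x_n)$, so this follows from Theorems 8.17 and 8.22 of Gilbarg and Trudinger (1983). Together with (2) and interpolation, it gives

$$\sup_K|\mathcal Gf|\le\eta\|f\|_\infty+C_{K,\eta}\|f\|_2 \tag{4}$$

for every $\eta>0$ and every compact $K\subset\bar\Omega$ containing no tip.

**DEFINITION 2.2** A *peak* is a set which in some Cartesian coordinates has the form

$$\{(t,x')\mid 0<t<t_*,\ x'\in c(t)+\rho(t)\omega\}.$$

Here $\omega\subset\mathbb R^{n-1}$ is a bounded Lipschitz domain, the $C^1$ functions $c,\rho$ vanish at $0$ together with their derivatives, $\rho(t)>0$ for $t>0$, and the limits

$$\lambda=\lim_{t\to0}t\rho'(t)/\rho(t)<\infty,\qquad \kappa=\lim_{t\to0}\rho(t)/t^2\in[0,\infty]$$

exist. The peak is *blunt* if $\int_0t\,dt/\rho(t)<\infty$, *sharp* if $\kappa=0$, and *critical* otherwise.

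We call $\Omega$ a *domain with peaks* if all its points near the tips are covered by finitely many peaks contained in $\Omega$, whose lateral surfaces lie in $\Gamma$ and whose closures meet at most in the tips.

Always $\lambda\ge1$. For blunt and critical peaks $\kappa>0$, and hence $\lambda\le2$. For critical peaks $\lambda=2$.

## 3. Solutions near a tip

Fix a peak. Decreasing $t_*$, we may assume that its description is valid up to $2t_*$, with $0<\rho'\le1/4$. Let $\Sigma_t$ be the cross-section at height $t$, let $\Omega_t$ be the part of the peak below it, and let $\Gamma_t$ be the lateral surface of $\Omega_t$. Let $Q_t$ and $Q_t'$ be the parts of the closed peak whose height differs from $t$ by at most $\rho(t)$ and $2\rho(t)$, respectively.

After dilation by $1/\rho(t)$, the sets $Q'_t$ are uniformly bi-Lipschitz images of $[-2,2]\times\bar\omega$. Suppose that

$$z\in V,\qquad -\Delta z=f,\qquad \partial_\nu z=g,\qquad |z|,|f|,|g|\le1. \tag{5}$$

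Then Lemma 2.1 and Poincaré's inequality give, with $\rho=\rho(t)$,

$$\sup_{Q_t}|z|\le C\Big(\rho^{-n}\!\int_{Q_t'}z^2dx\Big)^{1/2}+C\rho,\qquad \operatorname*{osc}_{Q_t}z\le C\Big(\rho^{2-n}\!\int_{Q_t'}|\nabla z|^2dx\Big)^{1/2}+C\rho. \tag{6}$$

Let $Y(t)$ and $N(t)$ be the means of $z$ and $|\nabla z|$ over $\Sigma_t$. Differentiating $z(t,c(t)+\rho(t)\hat x)$ and averaging over $\hat x\in\omega$, we get

$$\Big|Y'(t)-|\Sigma_t|^{-1}\!\int_{\Sigma_t}\partial_tz\Big|\le C\big(|c'(t)|+\rho'(t)\big)N(t). \tag{7}$$

In particular $|Y'|\le CN$.

**LEMMA 3.1** *If the peak is blunt or critical and (5) holds, then*

$$\operatorname*{osc}_{Q_t}z\le C\sqrt t,\qquad \int_{t_1}^{t_2}N\,dt\le C\int_{t_1/2}^{t_2}\frac{t\,dt}{\rho(t)}$$

*for $0<t\le t_*$ and $0<t_1<t_2\le t_*$, with $C$ independent of $z$.*

*Proof* We use an energy argument of Saint-Venant type. Put $\mathcal D(t)=\int_{\Omega_t}|\nabla z|^2dx$. Testing (5) with $z$ shows that $\mathcal D\le\mu(\bar\Omega)$. Testing with cut-off functions of the height, and with their products with $z$, gives for almost every $t$

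$$\int_{\Sigma_t}\partial_tz=-\int_{\Omega_t}f-\int_{\Gamma_t}g \tag{8}$$

and

$$\mathcal D(t)=\int_{\Sigma_t}(z-Y(t))\,\partial_tz+\int_{\Omega_t}f\,(z-Y(t))+\int_{\Gamma_t}g\,(z-Y(t)).$$

By Poincaré's inequality on $\Sigma_t$, the first term is at most $C\rho\mathcal D'$. By the $L^1$ Poincaré and trace inequalities, the means of $|z-Y(s)|$ over $\Sigma_s$ and over its rim are at most $C\rho(s)N(s)$. Since $\rho$ is increasing and $N^2\le C\rho^{1-n}\mathcal D'$, the other two terms are bounded by

$$C\int_0^t\rho^{n-2}\Big(\rho N+\int_s^tN\Big)ds\le C\int_0^ts\rho^{n-2}N\,ds\le C\Big(\int_0^ts^2\rho^{n-3}ds\Big)^{1/2}\mathcal D(t)^{1/2}.$$

Put $W=t^3\rho^{n-3}$. Then $tW'/W\to3+(n-3)\lambda\ge1$, so the last integral is at most $CW(t)$. Consequently

$$\mathcal D\le C_1\rho\,\mathcal D'+C_1W.$$

Choose $t_0$ such that $C_1\rho W'\le W/2$ on $(0,t_0]$, and then $C_2\ge2C_1$ such that $C_2W(t_0)\ge\mu(\bar\Omega)$. The function $U=\mathcal D-C_2W$ satisfies $U\le C_1\rho U'$ on $(0,t_0]$ and $U(t_0)\le0$. If it were positive somewhere, it would increase from there up to $t_0$. Thus $\mathcal D\le CW$.

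The first assertion now follows from (6), because $t^3/\rho\le Ct$. By the Cauchy–Schwarz inequality, $\int_{t/2}^tN\le Ct^2/\rho(t)$. Summing over dyadic intervals gives the second assertion. $\square$

Now let the peak be critical and fix $\beta>0$. Define

$$S(t)=|\Gamma_t|,\qquad R(t)=\int_t^{t_*}\frac{ds}{|\Sigma_s|},\qquad \sigma(t)=\beta\int_t^{t_*}R\,S'\,ds .$$

We have $S'\sim|\partial\omega|\rho^{n-2}$ as $t\to0$, where $|\partial\omega|=2$ if $n=2$. Since $\lambda=2$, l'Hôpital's rule gives

$$S\sim\frac{|\partial\omega|\,t\rho^{n-2}}{2n-3},\qquad R\sim\frac{t\rho^{1-n}}{(2n-3)|\omega|},\qquad RS\to B:=\frac{|\partial\omega|}{(2n-3)^2|\omega|\,\kappa}\in[0,\infty). \tag{9}$$

For small $t$, the derivative $-\sigma'$ is comparable to $t/\rho$. So $\sigma\to\infty$ at the tip, and we use $\sigma$ as a time variable. For $v\in L^\infty(\Gamma)$, define its rim average $\bar v\in L^\infty(0,\infty)$ by

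$$\frac d{dt}\int_{\Gamma_t}v\,dS=S'(t)\,\bar v(\sigma(t)).$$

We compare the operators

$$Pv=\mathcal G_\beta(\beta v)|_\Gamma,\qquad (\mathcal Tw)(s)=\int_0^se^{-(s-s')}w(s')\,ds'.$$

Both have norm at most $1$ in $L^\infty$, and $P$ is self-adjoint in $L^2(\Gamma)$.

**LEMMA 3.2** *On the lateral surface of a critical peak,*

$$|P^2v-(\mathcal T^2\bar v)\circ\sigma|\le(8\beta B+o(1))\,\|v\|_\infty\qquad\text{as }\sigma\to\infty,$$

*where $o(1)$ does not depend on $v\in L^\infty(\Gamma)$.*

*Proof* Let $\|v\|_\infty\le1$, $z=\mathcal G_\beta(\beta v)$ and $\Phi(t)=\beta\int_{\Gamma_t}(v-z)\,dS$. Lemma 3.1 applies to $z/(1+2\beta)$. By (7) and (8),

$$Y'=-\Phi/|\Sigma_t|+e,\qquad |e|\le o(1)N+Ct .$$

Hence $Z=Y-R\Phi$ satisfies $Z'=\sigma'\,(\bar v-\bar z)+e$. Denoting differentiation with respect to $\sigma$ by a dot, we obtain

$$\dot Z+Z=\bar v+(Z-\bar z)+e/\sigma'.$$

By Lemma 3.1, the integral of $N$ over the heights with $j\le\sigma\le j+1$ is bounded independently of $j$. Therefore $\int_j^{j+1}|e/\sigma'|\,d\sigma\to0$. The same lemma gives

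$$|z-Z|\le C\sqrt t+2\beta RS=2\beta B+o(1)$$

on the rim of $\Sigma_t$. Since $|Z|\le1$ at $\sigma=0$, variation of constants yields $|Z-\mathcal T\bar v|\le2\beta B+o(1)$. Thus

$$|Pv-(\mathcal T\bar v)\circ\sigma|\le4\beta B+o(1).$$

Apply this to $v$ and to $Pv$. Since $\mathcal T$ preserves a uniform bound of the form $4\beta B+o(1)$, the assertion follows. $\square$

## 4. Lipschitz stability: sufficiency and necessity

Let $\mathcal G$ and $\mathcal E$ correspond to $a=-b_y$ at the reference point, and write $\|z\|_{\mathcal E}^2=\mathcal E(z,z)$. Let $0<\varepsilon\le1/2$. An *$\varepsilon$-weight* is a positive function $w$, locally Lipschitz on $\bar\Omega$ away from the tips, such that $w$, $1/w$ and $\nabla w$ are bounded and

$$\int_\Omega|\nabla\log w|^2\zeta^2dx\le\varepsilon^2\|\zeta\|_{\mathcal E}^2\qquad\text{for all }\zeta\in V.$$

The constant $1$ is an $\varepsilon$-weight. Put $[f]_\varepsilon=\sup_w\|wf\|_2/\|w\|_2$, the supremum being taken over all $\varepsilon$-weights.

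**LEMMA 4.1** *There is a constant $C$, independent of $\varepsilon$ and of the $\varepsilon$-weight $w$, such that*

$$\|w\mathcal Gf\|_{\mathcal E}\le C\|wf\|_2,\qquad \|w\mathcal Gf-\mathcal G(wf)\|_2\le C\varepsilon\|wf\|_2 .$$

*Proof* Put $\tilde z=w\mathcal Gf$ and $k=\nabla\log w$. Testing the equation for $\mathcal Gf$ with $w\zeta$ gives

$$\mathcal E(\tilde z,\zeta)+\int_\Omega\big(\zeta\,k\cdot\nabla\tilde z-\tilde z\,k\cdot\nabla\zeta-|k|^2\tilde z\zeta\big)dx=\int wf\zeta\,d\mu .$$

For $\zeta=\tilde z$, the left side is at least $(1-\varepsilon^2)\|\tilde z\|_{\mathcal E}^2$. This proves the first estimate. The integral over $\Omega$ is at most $3\varepsilon\|\tilde z\|_{\mathcal E}\|\zeta\|_{\mathcal E}$ in modulus, and the choice $\zeta=\tilde z-\mathcal G(wf)$ proves the second. $\square$

**LEMMA 4.2** *Let $\Omega$ be a domain with peaks, none of them critical. For each $\varepsilon\in(0,1/2]$ and $\eta>0$ there is $C_{\varepsilon,\eta}$ such that*

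$$\|\mathcal Gf\|_\infty\le\eta\|f\|_\infty+C_{\varepsilon,\eta}[f]_\varepsilon\qquad\text{for all }f\in L^\infty(\mu).$$

*Proof* Let $\|f\|_\infty=1$ and $z=\mathcal Gf$. By (2), a fixed multiple of $z$ satisfies (5). In view of (4), it is enough to estimate $z$ in an arbitrarily short end of each peak.

In a blunt peak, Lemma 3.1 shows that the oscillation of $z$ over $\Omega_t$ tends to zero with $t$, uniformly in $f$. The values on $\Sigma_t$ are controlled by (4), so this case is settled.

In a sharp peak, introduce $s(t)=\int_t^{t_*}\rho^{-1/2}$, extended by zero outside the peak. Then $s\to\infty$ at the tip, and

$$\Big|\frac{d\log\rho}{ds}\Big|=\frac{t\rho'}{\rho}\cdot\frac{\sqrt\rho}{t}\to0. \tag{10}$$

Friedrichs' inequality on the cross-sections reads

$$\int_{\Sigma_t}\zeta^2\le C\rho^2\int_{\Sigma_t}|\nabla\zeta|^2+C\rho\int_{\partial\Sigma_t}\zeta^2.$$

Dividing by $\rho$ and integrating, we get

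$$\int_{\Omega_{t_*}}\rho^{-1}\zeta^2dx\le C_0\|\zeta\|_{\mathcal E}^2. \tag{11}$$

Take a small $t_0$, and put $s_0=s(t_0)$, $\rho_0=\rho(t_0)$ and $\delta=\varepsilon/\sqrt{C_0}$. By (11),

$$w=\max\{e^{-\delta|s-s_0|},\ \rho_0^{\,n}\}$$

is an $\varepsilon$-weight. The constants below may depend on $\varepsilon$, but not on $t_0$.

By (10), $\rho^{n-3/2}\le C\rho_0^{n-3/2}e^{\delta|s-s_0|}$ for all $s\ge0$. The case $s=0$ gives $e^{-\delta s_0}\le C\rho_0^{n-3/2}$, which controls $w$ outside the peak. In the peak, the density of $\mu$ with respect to $s$ is at most $C\rho^{n-3/2}$. Hence $\|w\|_2^2\le C\rho_0^{n-3/2}$, and Lemma 4.1 gives

$$\|wz\|_{\mathcal E}^2\le C\rho_0^{n-3/2}[f]_\varepsilon^2 .$$

Let $I$ be the interval of heights with $|s-s_0|\le1$. Its length is comparable to $\sqrt{\rho_0}$, and on it $\rho/\rho_0$ and $w$ are comparable to $1$. Let $j(t)$ be the root mean square of $wz$ over $\Sigma_t$. By (11) and the last estimate,

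$$\int_Ij^2dt\le C\rho_0^{1/2}[f]_\varepsilon^2,\qquad \int_I(j')^2dt\le C\rho_0^{-1/2}[f]_\varepsilon^2 .$$

Thus $\sup_Ij\le C[f]_\varepsilon$. For small $t_0$, the set $Q'_{t_0}$ lies over $I$, and (6) gives $\sup_{Q_{t_0}}|z|\le C[f]_\varepsilon+C\rho_0$. The last term is at most $\eta$ for all small $t_0$. $\square$

**LEMMA 4.3** *Let $\Omega$ be as in Lemma 4.2 and let (AC) hold. There is $\ell$ with the following property. If $\delta\ge0$, $v\in L^\infty(\Gamma^\alpha)$ and $v\,\mathcal Av\le\delta|v|$ almost everywhere, then $\|v\|_\infty\le\ell\delta$.*

*Proof* By (3) and Lemma 4.1, we can fix $\varepsilon$ so that $\|w\mathcal Av-\mathcal A(wv)\|_2\le\frac\gamma2\|wv\|_2$ for all $v$ and all $\varepsilon$-weights. Applying (AC) to $wv$, we get

$$\frac\gamma2\|wv\|_2^2\le\int_\Gamma w^2\,v\,\mathcal Av\,dS\le\delta\|w\|_2\|wv\|_2 .$$

Hence $[v]_\varepsilon\le2\delta/\gamma$.

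Next, let $K\subset\Gamma$ be compact and free of tips, and let $E\subset K\cap\Gamma^\alpha$. By (3) and (4), $\|\mathcal K1_E\|_{L^\infty(K)}\to0$ as $|E|\to0$. Applying (AC) to such indicator functions shows that $\mathcal H_{uu}\ge\gamma$ almost everywhere on $\Gamma^\alpha$. Therefore $\gamma|v|\le\delta+|\mathcal Kv|$.

Finally, $[\mathcal Gf]_\varepsilon\le C[f]_\varepsilon$ by Lemma 4.1. So (2), (3) and Lemma 4.2 with a small $\eta$ give $\|\mathcal Kv\|_\infty\le\frac\gamma2\|v\|_\infty+C[v]_\varepsilon$. The three estimates prove the lemma. $\square$

The passage to the nonlinear problem is the contraction argument of Robinson (1980).

**PROPOSITION 4.4** *On a domain with peaks, none of them critical, (AC) implies (LC).*

*Proof* Let $\mathcal C=\{u\in\mathcal U^{ad}\mid u=u_0\text{ outside }\Gamma^\alpha\}$. We restrict $(u,h)$ to a neighborhood of $(u_0,h_0)$ in which $\mathcal F'$ differs from its reference value by at most $\alpha/2$. There, $u$ is stationary if and only if it belongs to $\mathcal C$ and satisfies the variational inequality on $\mathcal C$.

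For $k\in L^\infty(\Gamma)$, let $\mathcal S(k)$ minimize $\frac12(u-u_0,\mathcal A(u-u_0))+(k,u)$ over $\mathcal C$. It exists and is unique by (AC). The optimality condition holds pointwise, so $v=\mathcal S(k)-\mathcal S(k')$ satisfies $v\,\mathcal Av\le\|k-k'\|_\infty|v|$. By Lemma 4.3, $\mathcal S$ is Lipschitz in $L^\infty(\Gamma)$.

Stationarity now means that

$$u=\mathcal S\big(\mathcal F'(u,h)-\mathcal A(u-u_0)\big).$$

Near $(u_0,h_0)$ the right side is Lipschitz in $h$, and Lipschitz in $u$ with constant $1/2$. It equals $u_0$ at $(u_0,h_0)$. The contraction principle yields a locally unique stationary control $u_h$, Lipschitz in $h$.

Let $u\in\mathcal U^{ad}$ be close to $u_h$, and split $u-u_h$ into its parts $v_1$ on $\Gamma^\alpha$ and $v_2$ on the complement. Taylor's formula, the continuity of $\mathcal F''$ and Young's inequality give

$$\mathcal F(u,h)-\mathcal F(u_h,h)\ge\frac\alpha2\|v_2\|_1+\frac\gamma8\|v_1\|_2^2-C\|v_2\|_2^2 .$$

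This is nonnegative when $\|v_2\|_\infty\le\alpha/(2C)$. $\square$

The converse needs no assumption on the tips. The perturbation below is that of Malanowski and Tröltzsch (2000). Their compactness argument is replaced by interpolation.

**PROPOSITION 4.5** *On every domain satisfying (A1), conditions (SD) and (LC) imply (AC).*

*Proof* Let $\ell$ be the constant in (LC). Fix a small $\alpha$ and put $E=\Gamma^\alpha$. Let $\hat u$ be the projection of $u_0$ onto $[q+\epsilon,r-\epsilon]$ on $E$, and let $\hat u=u_0$ elsewhere. Put $\hat h=h_0-1_E\mathcal F'(\hat u,h_0)$.

For small $\epsilon$ we have $\|\hat h-h_0\|_\infty\le2\alpha$. The gradient $\mathcal F'(\hat u,\hat h)$ vanishes on $E$. Elsewhere it has the reference sign and modulus at least $\alpha/2$. Hence $\hat u=u_{\hat h}$. Since this is a local minimizer, $\hat{\mathcal A}=1_E\mathcal F''(\hat u,\hat h)$ is nonnegative on $L^2(E)$.

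Let $f\in L^\infty(E)$. For small $s$, the quotient $v_s=(u_{\hat h-sf}-\hat u)/s$ vanishes outside $E$, and the constraints remain inactive on $E$. Thus $\|v_s\|_\infty\le\ell\|f\|_\infty$ and $\hat{\mathcal A}v_s\to f$ in $L^\infty(E)$. Successive correction of the residual gives a solution of $\hat{\mathcal A}v=f$ with $\|v\|_\infty\le2\ell\|f\|_\infty$.

The self-adjoint operator $\hat{\mathcal A}$ therefore has dense range in $L^2(E)$, and so it is injective. Its inverse on $L^\infty(E)$ is symmetric and has norm at most $2\ell$. By duality the same bound holds in the $L^1$ norm, and by the Riesz–Thorin theorem in the $L^2$ norm. Together with nonnegativity, this gives $\hat{\mathcal A}\ge1/(2\ell)$. Letting $\epsilon\to0$, we obtain (AC). $\square$

## 5. The tracking problem: an upper bound

For $\beta,\gamma>0$ and $h\in L^\infty(\Gamma)$, consider

$$(T_h)\qquad\text{minimize }\int_\Gamma\Big(\frac12y^2+\frac\gamma2u^2+hu\Big)dS$$

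subject to $-\Delta y+y=0$, $\partial_\nu y=\beta(u-y)$ and $u\in\mathcal U^{ad}$. A desired state $y_d$ would only replace $h$ by $h-Py_d$.

Here $\mathcal F''=\gamma+P^2$. So (A2), (A3) and (SD) hold, and (AC) holds on all of $L^2(\Gamma)$. The unique solution is characterized by

$$u_h=\operatorname{Proj}_{[q,r]}\big(-\gamma^{-1}(P^2u_h+h)\big). \tag{12}$$

Let $\ell(\Omega)\in(0,\infty]$ be the least Lipschitz constant of $h\mapsto u_h$ in $L^\infty(\Gamma)$.

The best bound for $\ell(\Omega)$ is described by an oscillator. For $m,k\ge0$ with $m+k>0$, the *swing* with data $(m,k)$ is the solution of

$$\ddot\xi+2\dot\xi+\xi=\gamma^{-1}(k-\xi)^+,\qquad \xi(0)=-m,\quad\dot\xi(0)=0, \tag{13}$$

followed up to the first positive zero of $\dot\xi$. Let $\Theta(m,k)$ be its final value.

This zero exists. As long as $\xi\le k$, the motion is a damped oscillation about $k/(1+\gamma)$ with half-period $\pi\sqrt\gamma$. If $\xi$ crosses the level $k$ with speed $k_1>0$, then after a further time $s$ it equals $(k+(k+k_1)s)e^{-s}$, which turns at $s=k_1/(k+k_1)$. In both cases $\Theta>k/(1+\gamma)$. Thus $\ddot\xi>0$ at the start and $\ddot\xi<0$ at the end, so $\Theta$ is continuous. It is also positively homogeneous of degree one.

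The swing with data $(1,0)$ begins as

$$\xi(s)=-e^{-s}\big(\cos(s/\sqrt\gamma)+\sqrt\gamma\,\sin(s/\sqrt\gamma)\big).$$

It crosses zero at $\tau_1=\sqrt\gamma\,(\frac\pi2+\arctan\sqrt\gamma)$ with speed $\sqrt{1+1/\gamma}\,e^{-\tau_1}$, and it ends at $\tau=\tau_1+1$. Comparison with (1) shows that

$$\Theta(1,0)=\Lambda(\gamma). \tag{14}$$

**LEMMA 5.1** *(a) Let $p\in W^{2,\infty}(s_1,s_2)$ satisfy $\ddot p+2\dot p+p\le\gamma^{-1}(k-p)^+$. If $p(s_1)\ge-m$, $\dot p(s_1)=0$ and $\dot p>0$ on $(s_1,s_2)$, then $p(s_2)\le\Theta(m,k)$.*

*(b) The ratio $\Theta(m,1)/m$ decreases strictly from $\infty$ to $\Lambda(\gamma)$ as $m$ runs through $(0,\infty)$.*

*Proof* (a) At positions above $k/(1+\gamma)$ the inequality gives $\ddot p+2\dot p<0$. Hence $p(s_1)<\Theta(m,k)$. Regard the speeds $\dot p$ and $\dot\xi$ as functions of the position, and put $D=(\dot\xi^2-\dot p^2)/2$. On their common range,

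$$D'=-\frac{4D}{\dot\xi+\dot p}+\Delta,$$

where $\Delta\ge0$ is the defect in the differential inequality. The coefficient is integrable, because the integral of $1/\dot\xi$ over the positions is the duration of the swing. Initially $D\ge0$, so $D\ge0$ throughout. Therefore $p$ cannot pass the position $\Theta(m,k)$ with positive speed.

(b) Let $p$ and $\xi$ be the swings with data $(1,k')$ and $(1,k)$, where $k'<k$. Then $\Delta>0$ near the start, so $D>0$ at the end of $p$. Hence $\Theta(1,k')<\Theta(1,k)$. It remains to use $\Theta(m,1)/m=\Theta(1,1/m)$, the bound $\Theta(1,k)>k/(1+\gamma)$ and (14). $\square$

For $\gamma>\gamma_*$, let $M=M(\gamma)$ be the unique root of $\Theta(M,1)=M$. For $\gamma\le\gamma_*$, put $M=\infty$. In both cases $\Theta(m,1)>m$ for $0\le m<M$. Define

$$L(\gamma)=\frac{1+M(\gamma)}\gamma. \tag{15}$$

If $\coth(\pi\sqrt\gamma/2)\le1+\gamma$, which holds for $\gamma\ge0.36$, the swing from $-M$ to $M$ does not cross the level $1$, and

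$$L(\gamma)=\frac1\gamma\Big(1+\frac{\coth(\pi\sqrt\gamma/2)}{1+\gamma}\Big).$$

Consider now the planar system

$$\dot X=F(X,\theta,f):=\big(-X_1-\gamma^{-1}\theta\,(X_2+f),\ X_1-X_2\big), \tag{16}$$

with measurable inputs $0\le\theta\le1$ and $|f|\le1$.

**LEMMA 5.2** *Let $\gamma>\gamma_*$. There is a convex function $\Psi:\mathbb R^2\to[0,\infty)$ such that $\Psi(0)=0$, $\Psi(X)\ge X_2-M$, and $\nabla\Psi(X)\cdot F(X,\theta,f)\le0$ at every point of differentiability, for all $\theta\in[0,1]$ and $f\in[-1,1]$.*

*Proof* Along a trajectory, $p=X_2$ satisfies $\ddot p+2\dot p+p=-\gamma^{-1}\theta(p+f)$. So both $p$ and $-p$ satisfy the inequality of Lemma 5.1 with $k=1$.

We claim that $|p|\le M$ if $X(0)=0$. Suppose that the maximum of $|p|$ on some interval $[0,s]$ is $m>M$, attained, say, with the positive sign. Since $\Theta(m,1)<m$, there is $s_2\le s$ with $p(s_2)>\Theta(m,1)$ and $\dot p(s_2)>0$. Taking for $s_1$ the last zero of $\dot p$ before $s_2$, we contradict Lemma 5.1(a).

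Let $\Psi(X)$ be the supremum of $(X_2(s)-M)^+$ over all $s\ge0$ and all trajectories starting at $X$. For fixed inputs, $X_2(s)$ is affine in the starting point, so $\Psi$ is convex. It does not increase along trajectories, because trajectories can be concatenated. By the claim, it vanishes at every point reachable from $0$.

These points form a neighborhood of $0$, since (16) with $\theta=1$ is a controllable linear system. Dividing a trajectory by a number greater than $1$ gives another trajectory, so $\Psi$ is finite everywhere. The gradient inequality follows by taking constant inputs. $\square$

**PROPOSITION 5.3** *For every domain satisfying (A1), $\ell(\Omega)\le L(\gamma)$.*

*Proof* We may assume that $\gamma>\gamma_*$. Let $\delta=\|h-h'\|_\infty>0$, and put

$$f=\frac{h-h'}\delta,\qquad v=\frac{u_h-u_{h'}}\delta,\qquad X_1=\mathcal G_\beta(\beta v),\qquad X_2=\mathcal G_\beta(\beta Pv).$$

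By (12), $v=-\gamma^{-1}\theta\,(X_2+f)$ on $\Gamma$, for a measurable $\theta$ with values in $[0,1]$. Thus the bounded function $X=(X_1,X_2)$ solves

$$-\Delta X+X=0\ \text{ in }\Omega,\qquad \partial_\nu X=\beta F(X,\theta,f)\ \text{ on }\Gamma .$$

Let $\Psi_\epsilon$ be a mollification of $\Psi$ at scale $\epsilon$. It is convex. Since $\Psi$ is locally Lipschitz and $F$ is uniformly Lipschitz in $X$, we have $\nabla\Psi_\epsilon\cdot F\le C\epsilon$ on bounded sets.

Test the system with $\nabla\Psi_\epsilon(X)\in V^2$. The gradient term is nonnegative by convexity. Hence

$$\int_\Omega\big(\Psi_\epsilon(X)-\Psi_\epsilon(0)\big)dx\le\int_\Omega X\cdot\nabla\Psi_\epsilon(X)\,dx\le C\epsilon\beta|\Gamma| .$$

In the limit $\Psi(X)=0$, so $X_2\le M$ in $\Omega$, and therefore on $\Gamma$. Exchanging $h$ and $h'$ gives $|X_2|\le M$. Consequently $|v|\le(1+M)/\gamma$. $\square$

## 6. The tracking problem: lower bounds

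For a measurable set $E\subset\Gamma$, let $\mathcal A_E=\gamma+1_EP^2$, acting on $L^\infty(E)$.

**LEMMA 6.1** *(a) $\ell(\Omega)\ge\|v\|_\infty/\|\mathcal A_Ev\|_\infty$ for every nonzero $v\in L^\infty(E)$.*

*(b) If $f\in L^\infty(E)$ is not in the range of $\mathcal A_E$, then there are $h_0$ and $\delta>0$ such that $\|u_{h_0-sf}-u_{h_0}\|_\infty\ge\delta$ for all real $s\ne0$.*

*Proof* Let $u_0=(q+r)/2$ on $E$ and $u_0=q$ elsewhere. Put $h_0=1_{\Gamma\setminus E}-\gamma u_0-P^2u_0$. For $f\in L^\infty(E)$,

$$\mathcal F'(u_0+v,h_0-f)=1_{\Gamma\setminus E}+\gamma v+P^2v-f .$$

Let $\|v\|_\infty<\delta:=\min\{(r-q)/2,\ 1/(1+\gamma)\}$. Then this gradient is positive outside $E$, and the constraints are inactive on $E$. So $u_0+v=u_{h_0-f}$ if and only if $v\in L^\infty(E)$ and $\mathcal A_Ev=f$. Both assertions follow by scaling. $\square$

The reference solution in this proof satisfies strict complementarity with a uniform margin. Our first principal result is the following.

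**THEOREM 6.2** *Let $n\ge2$, $\beta,\gamma>0$ and $q<r$. For problem $(T_h)$,*

$$\sup\{\ell(\Omega)\mid\Omega\subset\mathbb R^n\text{ a bounded }C^\infty\text{ domain}\}=L(\gamma),$$

*where $L$ is given by (15). This number is finite if and only if $\gamma>\gamma_*$. It bounds $\ell(\Omega)$ for every domain satisfying (A1), and it equals $\ell(\Omega)$ for every domain with peaks which has a critical peak with $\kappa=\infty$.*

*Proof* The upper bound is Proposition 5.3.

*The extremal motion.* Put $m_0=0$ and $m_{j+1}=\Theta(m_j,1)$. Since $\Theta$ is continuous and $\Theta(m,1)>m$ for $m<M$, we have $\sup_jm_j\ge M$. Let $\xi_j$ be the swing with data $(m_j,1)$. Join the functions $(-1)^j\xi_j$, $0\le j\le J$, one after another. This gives a function $p\in W^{2,\infty}$ on a bounded interval, with $p(0)=\dot p(0)=0$.

Put $w=\ddot p+2\dot p+p$ on this interval and $w=0$ elsewhere, and let $E_0=\{w\ne0\}$. Then $p=\mathcal T^2w$ on the interval, and (13) gives

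$$|\gamma w+\mathcal T^2w|=1\ \text{ on }E_0,\qquad \|w\|_\infty\ge(1+m_J)/\gamma .$$

*A critical peak with $\kappa=\infty$.* On its lateral surface, put $E=\{\sigma-s_0\in E_0\}$ and $v=w(\sigma-s_0)$. By (9), $B=0$. Since $\mathcal T$ commutes with shifts to the right, Lemma 3.2 gives $\|\mathcal A_Ev\|_\infty\to1$ as $s_0\to\infty$. By Lemma 6.1(a), $\ell(\Omega)\ge(1+m_J)/\gamma$ for every $J$. Hence $\ell(\Omega)=L(\gamma)$.

*Smooth domains.* Let $\Omega$ be a body of revolution which is $C^\infty$ except for one peak with $\rho=t^2\log(1/t)$. This peak is critical and has $\kappa=\infty$. Fix $J$ and a large $s_0$. The set $E$ has positive distance from the tip.

Round off the tip to obtain a $C^\infty$ domain $\Omega^\epsilon\subset\Omega$ which differs from $\Omega$ only at heights below $\epsilon$. For $i=1,2$, let $d_i$ be the difference between the functions $\mathcal G_\beta(\beta P^{i-1}v)$ formed in $\Omega^\epsilon$ and in $\Omega$. Put $d_0=0$. By (2), $|d_i|\le2\|v\|_\infty$.

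Let $\chi$ vanish at heights below $\epsilon$, equal $1$ outside $\Omega_{2\epsilon}$, and be linear in $t$ in between. Testing both equations with $\chi^2d_i$ gives

$$\mathcal E_\beta(\chi d_i,\chi d_i)=\int_\Omega|\nabla\chi|^2d_i^2\,dx+\beta(\chi d_{i-1},\chi d_i).$$

The integral is at most $C\rho(2\epsilon)^{n-1}/\epsilon$, which tends to zero. Hence $\chi d_1$ and $\chi d_2$ tend to zero in $L^2(\mu)$ and, being bounded, in $L^{n+1}(\mu)$. By Lemma 2.1, $d_2\to0$ uniformly on $E$. Applying Lemma 6.1(a) in $\Omega^\epsilon$, we get

$$\liminf_{\epsilon\to0}\ell(\Omega^\epsilon)\ge\|v\|_\infty/\|\mathcal A_Ev\|_\infty .$$

Letting $s_0\to\infty$ and taking the supremum over $J$ completes the proof. $\square$

Below the threshold, the resonance can be sustained all the way to the tip, and it survives a small positive value of $\beta B$.

**PROPOSITION 6.3** *For each $\gamma\in(0,\gamma_*)$ there is $\epsilon(\gamma)>0$ with the following property. Let $\Omega$ be a domain with peaks, one of which is critical with $\beta B<\epsilon(\gamma)$. Then there are $h_0,f\in L^\infty(\Gamma)$ such that the optimal controls and states of $(T_h)$ satisfy*

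$$\inf_{s\ne0}\|u_{h_0-sf}-u_{h_0}\|_\infty>0,\qquad \liminf_{s\to0}\|y_{h_0-sf}-y_{h_0}\|_\infty>0 .$$

*Proof* Let $\chi$ be the indicator function of $\bigcup_{j\in\mathbb Z}[j\tau,j\tau+\tau_1]$, and let $E_0=\{s\ge0\mid\chi(s)=1\}$. We first show that $\mathcal B=\gamma+\chi\mathcal T^2$ is bounded below on $L^\infty(E_0)$ but not surjective.

If $\mathcal Bw=g$, then $p=\mathcal T^2w$, extended by zero to $s<0$, is bounded together with $\dot p$ and solves

$$\ddot p+2\dot p+(1+\chi/\gamma)\,p=g/\gamma\qquad\text{on }\mathbb R. \tag{17}$$

The swing with data $(1,0)$ solves the homogeneous equation on $[0,\tau]$. By (14), it takes the phase point $(-1,0)$ to $(\Lambda,0)$, where $\Lambda=\Lambda(\gamma)>1$. So one Floquet multiplier is $-\Lambda$. By Liouville's formula, the other is $-e^{-2\tau}/\Lambda$.

Neither multiplier lies on the unit circle. Hence (17) has exactly one bounded solution, and it satisfies $\|p\|_\infty\le C\|g\|_\infty$. Since $\gamma w=g-p$ on $E_0$, the operator $\mathcal B$ is bounded below.

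On the other hand, a suitable $g$ supported in $[0,\tau_1]$ steers $(p,\dot p)$ from zero to the phase point of the swing at time $\tau_1$. The resulting $p$ is unbounded, so this $g$ is not in the range of $\mathcal B$.

Now put $E=\{\sigma-s_0\in E_0\}$ on the lateral surface of the peak. Define

$$\mathcal Qv=\bar v(\cdot+s_0),\qquad \mathcal Jw=w(\sigma-s_0),\qquad \mathcal A^0=\gamma+\mathcal J\chi\mathcal T^2\mathcal Q\quad\text{on }L^\infty(E).$$

Then $\mathcal Q\mathcal J=I$ and $\mathcal Q\mathcal A^0=\mathcal B\mathcal Q$, so $\mathcal A^0$ is not surjective. Moreover, $\|\mathcal Qv\|_\infty\le C\|\mathcal A^0v\|_\infty$ and $\gamma\|v\|_\infty\le\|\mathcal A^0v\|_\infty+\|\mathcal Qv\|_\infty$. Thus $\|\mathcal A^0v\|_\infty\ge k\|v\|_\infty$, with $k>0$ depending only on $\gamma$.

Take $\epsilon(\gamma)=k/16$. By Lemma 3.2, $\|\mathcal A_E-\mathcal A^0\|<k/2$ for large $s_0$. If $\mathcal A_E$ were surjective, it would have an inverse of norm less than $2/k$, and a Neumann series would invert $\mathcal A^0$. So $\mathcal A_E$ is not surjective, and Lemma 6.1(b) gives the assertion on the controls.

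By (12), $\gamma\|u_h-u_{h_0}\|_\infty\le\|y_h-y_{h_0}\|_\infty+\|h-h_0\|_\infty$. This gives the assertion on the states. $\square$

Combining Sections 4 and 6, we arrive at the second principal result.

**THEOREM 6.4** *For a domain with peaks, the following statements are equivalent.*

- *(i) For all data satisfying (A2) and (A3), and every stationary control, (AC) implies (LC).*
- *(ii) For all $\beta,\gamma>0$, the solution of $(T_h)$ depends continuously on $h$ in $L^\infty(\Gamma)$.*
- *(iii) Every peak satisfies $\int_0t\,dt/\rho(t)<\infty$ or $\rho(t)=o(t^2)$.*

*If they hold, then (AC) and (LC) are equivalent for all data satisfying (A2), (A3) and (SD).*

*Proof* Proposition 4.4 shows that (iii) implies (i). Problem $(T_h)$ always satisfies (AC), and its only stationary control is its solution. So (i) implies (ii). If some peak is critical, then $B<\infty$ by (9), and Proposition 6.3 with $\gamma<\gamma_*$ and small $\beta$ contradicts (ii). The last assertion follows from Proposition 4.5. $\square$

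**COROLLARY 6.5** *(a) For a domain with one peak of width $t^\lambda|\log t|^a$, where $\lambda>1$ and $a\in\mathbb R$, statements (i) and (ii) fail exactly when $\lambda=2$ and $0\le a\le1$.*

*(b) For a planar domain with peaks, each bounded by two arcs which are regular and analytic up to the tip, they hold exactly when the two arcs of every peak have the same signed curvature at the tip.*

*Proof* Part (a) is read off from (iii). In (b), the width is asymptotic to a multiple of $t^\lambda$ with an integer $\lambda\ge2$, and $\lambda=2$ precisely when the curvatures differ. $\square$

**REMARK 6.6** Theorem 6.4 does not cover oscillating widths for which the limits in Definition 2.2 fail to exist. For a given quadratic peak, we have not determined the full set of pairs $(\beta,\gamma)$ for which $(T_h)$ is stable. It contains all pairs with $\gamma>\gamma_*$, and none with $\gamma<\gamma_*$ and $\beta B<\epsilon(\gamma)$.
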